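\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{maincorollary}[maintheorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\twr}{\operatorname{twr}}
\newcommand{\cone}{\operatorname{cone}}

\title{The Tower Height of Ramsey Numbers for Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ramsey theorem for trees says that, for any coloring of the $m$-vertex trees embedded in a deep complete tree, there is a complete subtree of depth $d$ in which isomorphic trees have the same color. Fioravanti, Hanneke, Moran, Schefler and Tsubari (2024) needed quantitative forms of this statement to prove that private learning implies online learning. They obtained a bound of tower height $m$ for chains. For the smallest branching configuration their bound is a tower whose height grows with $d$, and for general configurations their result is qualitative.

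We determine the tower height exactly. For every $m\ge2$, every arity, and every number of colors $k\ge 2$, the required depth lies between $\twr_m(cd)$ and $\twr_m(Cd^2)$. Thus branching does not increase the height of the Erd\H{o}s--Rado bound for sets, and this height is already needed for two colors. For arbitrary $m$-sets of vertices, which need not contain their common ancestors, we deduce that the height is between $m$ and $2m-1$. The upper bound comes from a stepping-down theorem for an online Ramsey game on trees, which loses one exponential per vertex and can be iterated.
\end{abstract}

\section{Introduction}

\paragraph{Ramsey Numbers and Tower Height.}
The first quantitative question about a Ramsey theorem is how many exponentials it costs. Write $\twr_1(x)=x$ and $\twr_{i+1}(x)=2^{\twr_i(x)}$. Erd\H{o}s and Rado~\cite{ER} showed that any $k$-coloring of the $m$-subsets of a set of size $\twr_m(Cd)$ has a monochromatic $d$-set. The stepping-up lemma of Erd\H{o}s and Hajnal shows that the height $m$ is necessary for $k\ge4$~\cite{EHR,GRS}. The height also matters in applications. When a lower bound for algorithms with $m$ inputs passes through a Ramsey theorem, a height linear in $m$ is what yields a bound of order $\log^\star n$.

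\paragraph{Trees and Learning.}
Alon, Bun, Livni, Malliaris and Moran~\cite{ABLMM} used Ramsey's theorem in this way to show that privately learnable binary classes are online learnable. To treat partial classes and infinite label spaces, Fioravanti, Hanneke, Moran, Schefler and Tsubari~\cite{FHMST} worked directly with Littlestone trees. They assigned a \emph{type} to each set of vertices, and proved that every coloring of $m$-sets in a deep enough binary tree has a subtree of depth $d$ on which the color depends only on the type. For \emph{chains}, that is, sets lying on one branch, they showed that depth $\twr_m(Cd)$ suffices.

\paragraph{Beyond Chains.}
Much less is known once the colored sets branch. For pairs of incomparable vertices, the bound in~\cite{FHMST} is a tower of height $\Theta(dk)$, and the authors ask whether it can be improved. For general $m$-sets they give no explicit bound. The reason is that their argument invokes a complete bipartite Ramsey theorem at each of the $d$ levels of the desired subtree, and the losses compound. This leaves open whether Ramsey theory for branching configurations is inherently more expensive than for sets.

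\paragraph{Our Contribution.}
We show that it is not. Coloring arbitrary $m$-vertex trees has tower height exactly $m$, whatever the depth of the desired subtree, the arity and the number of colors. As a consequence, the general theorem of~\cite{FHMST} has tower height linear in $m$. The proof replaces the induction of Erd\H{o}s and Rado by an induction on online games, in which the host tree is built adaptively.

\paragraph{Organization.}
The remainder of this section states the results and discusses related work. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:down} proves the stepping-down theorem. Section~\ref{sec:numbers} derives the upper bounds and proves the lower bound.

\subsection{Main Results}

Fix an arity $b\ge2$, and let $T_n$ be the complete ordered $b$-ary tree of depth $n$. We use the notions of~\cite{FHMST}, where $b=2$. A set of vertices is \emph{closed} if it contains the lowest common ancestor of any two of its members. Closed $m$-sets are the embedded $m$-vertex trees, and they include all $m$-chains. Two closed sets have the same \emph{type} if they are isomorphic, directions of descent included. A subtree is \emph{type-monochromatic} if any two colored sets of the same type in it have the same color. Formal definitions are in Section~\ref{sec:prelim}. The positive constants $c,C$ depend only on $m,k,b$.

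\paragraph{Closed Sets.}
Let $R(d,m,k)$ be the least $n$ such that every $k$-coloring of the closed $m$-sets of $T_n$ has a type-monochromatic subtree of depth $d$.

\begin{maintheorem}[Ramsey numbers for trees]\label{thm:A}
For all $m,k,b\ge2$ and all sufficiently large $d$,
\[
\twr_m(cd)\ \le\ R(d,m,k)\ \le\ \twr_m(Cd^2).
\]
The upper bound holds for every $d\ge1$ with $C=\kappa^8$, where $\kappa=k^{b^{m-1}(m-1)!}$.
\end{maintheorem}

\begin{remark}[Two colors]
The lower bound colors only chains. It therefore shows that the bound $\twr_m(Cd)$ for chains in~\cite{FHMST} is tight up to the constant $C$, even for two colors. The construction uses the types as additional colors, so it has no bearing on the two-color problem for sets.
\end{remark}

\paragraph{Arbitrary Sets.}
The type of an arbitrary set records its closure and its position inside that closure. The \emph{width} of a set is the largest number of pairwise incomparable vertices in it. Let $n(d,m,w,k)$ be the analogue of $R(d,m,k)$ for colorings of all nonempty sets of size at most $m$ and width at most $w$.

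\begin{maintheorem}[Arbitrary sets]\label{thm:B}
For all $m,k,b\ge2$, all $1\le w\le m$, and all sufficiently large $d$,
\[
\twr_m(cd)\ \le\ n(d,m,w,k)\ \le\ \twr_{m+w-1}(Cd^2).
\]
\end{maintheorem}

Thus the height is $m+O(1)$ for sets that lie on boundedly many branches. For all $m$-sets, the setting of Theorem~B of~\cite{FHMST}, it is between $m$ and $2m-1$. We do not determine its exact value in that case.

\begin{remark}[Pairs]
For $m=w=b=2$ the upper bound is doubly exponential, and this is necessary for $k\ge3$. Let $d\ge2$, and two-color the pairs of $2^{2^{d-1}}$ levels with no monochromatic clique of size $2^d$~\cite{E}. Color two vertices by the color of their levels, using a third color if the levels are equal. The incomparable pairs of a subtree of depth $d$ cannot all have the third color, since a vertex and its child are both incomparable to some other vertex. They cannot all have one of the first two colors, since the subtree has $2^d$ leaves.
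\end{remark}

\paragraph{An Online Game.}
Both upper bounds follow from a stronger statement. Suppose that Builder creates a tree one vertex at a time, in depth-first order, and that Painter colors each closed $m$-set as soon as it appears. Let $Q(d,m,k)$ be the least number of vertices with which Builder can force a type-monochromatic subtree of depth $d$.

\begin{maintheorem}[Online stepping-down]\label{thm:C}
Let $m,k,b\ge2$ and $d\ge1$. Put $K=k^{b(m-1)}$ and $q=Q(d,m-1,K)$. Then
\[
Q(d,m,k)\le K^{3bq^{m+1}} .
\]
Moreover, $Q(d,m,k)\le\twr_m(\kappa^8d^2)$, with $\kappa$ as in Theorem~\ref{thm:A}.
\end{maintheorem}

So the tower of height $m$ bounds the total number of vertices that have to be inspected, even when the colors are chosen adaptively.

\paragraph{Comparison-Based Algorithms.}
The first step of the privacy lower bound in~\cite{FHMST} makes a learner approximately comparison-based on a subtree, provided that the sample and the test point lie on a common branch. Our bounds remove this proviso while keeping the height linear in the sample size. In a binary mistake tree, we regard an example as a vertex together with one of its two outgoing edges.

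\begin{maincorollary}\label{cor:D}
Let $0<\gamma<1$, and consider a randomized learning rule on $m$ examples. Every binary mistake tree of depth at least
\[
\twr_{2m+1}\bigl((2/\gamma)^{2^{O(m^2)}}d^2\bigr)
\]
has a subtree $S$ of depth $d$ with the following property. For examples at arbitrary vertices $v_1,\dots,v_m\in S$ and any $v_0\in S$, the probability that the output predicts the right edge at $v_0$ is determined, up to $\gamma$, by the type of $(v_0,\dots,v_m)$ and the directions of the $m$ edges.
\end{maincorollary}

\subsection{Additional Related Work}

\paragraph{Ramsey Theorems for Trees.}
Qualitative Ramsey theorems for trees go back to Deuber~\cite{D} and Milliken~\cite{M}; see also Bodirsky and Piguet~\cite{BP}, and Barrera-Cruz et al.~\cite{BC} for an application to graph coloring. Milliken's theorem concerns level-aligned subtrees, and Soki\'c~\cite{S} gave primitive recursive bounds for its finite form. Our subtrees need not be level-aligned. Pach, Solymosi and Tardos~\cite{PST} obtained sharp bounds for vertex colorings. Hanneke, Moran, Schefler and Tsubari~\cite{HMST} applied the theorem for chains in trees of larger arity to list learning. We know of no published bound of height independent of $d$ for a type that is not a chain.

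\paragraph{Online Ramsey Games.}
Builder--Painter games are due to Beck~\cite{B} and to Kurek and Ruci\'nski~\cite{KR}. Making a color independent of the last vertex of a set is the idea of Erd\H{o}s and Rado~\cite{ER}. Conlon, Fox and Sudakov~\cite{CFS} sharpened it by bounding Ramsey numbers of triples in terms of a vertex-online game for pairs, and this is the closest antecedent of our method. In Theorem~\ref{thm:C} both sides of the reduction are online, which is what allows it to be iterated in trees. Our lower bound is a variant of the Erd\H{o}s--Hajnal construction~\cite{EHR,GRS}.

\section{Proof Overview and Technical Highlights}\label{sec:overview}

We describe the binary case.

\paragraph{Why a Fixed Host Is Too Large.}
The Erd\H{o}s--Rado induction starts with a host that is Ramsey for $(m-1)$-sets. It embeds this host so that the color of an $m$-set does not depend on its last vertex, at a cost exponential in the number of constraints on a new vertex. For chains only the ancestors of a vertex constrain it. For branching sets everything to its left does, so the cost is exponential in the \emph{size} of the host. As the size is exponential in the depth, each step loses two exponentials.

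One cannot repair this with a sparse host. Color each vertex by the largest depth of a subtree at or below it. No subtree of depth one is monochromatic, and a tree with fewer than $2^K$ vertices receives at most $K$ colors.

\paragraph{Why an Online Host Is Small.}
An online Painter cannot use that coloring, because she must color a vertex before seeing what lies below it. Indeed, Builder walks left until a color repeats, say at $v$ and at a left descendant of $v$. He then moves to the right child of $v$, where Painter must avoid this color, and starts again. He obtains a monochromatic subtree of depth one with $O(K^2)$ vertices. The task is to retain such an exponential saving through all $m$ steps.

\paragraph{Guessing Colors.}
Builder simulates a strategy for $(m-1)$-sets. The simulated color of a set $B$ is a guess for the color of $B\cup\{y\}$, for all later vertices $y$ in a given direction. Two difficulties arise.

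First, a guess made in the left subtree of a vertex may be tested only in its right subtree, when the left subtree can no longer be changed. Builder therefore prepares a decision tree of continuations that covers all such guesses. He regards it as a game between the guesses that he is about to test and those that must remain open. By determinacy, either the continuations found so far fit together, or there is a family of unfinished ones, one of which can use any suitable new vertex.

Second, exponentially many simulations compete for one depth-first traversal, and advancing one of them may force Builder to abandon others. He abandons only those that are less advanced. This keeps the overhead at each level of the recursion polynomial in the number of simulations.

\paragraph{The Lower Bound.}
The usual stepping-up construction for triples spends extra colors to force a sequence of bit positions to be monotone. On a branch that turns alternately left and right, we assign this task to the two alternating types. The other types carry the coloring from the previous step.

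\section{Preliminaries}\label{sec:prelim}

\paragraph{Trees.}
Vertices are finite strings over $[b]=\{1,\dots,b\}$, and $T_n$ consists of the strings of length at most $n$. We write $\cone(\sigma)$ for the set of strings that have $\sigma$ as a prefix, including $\sigma$ itself. The members of $\cone(vi)$ are the \emph{$i$-descendants} of $v$. The meet $v\wedge w$ is the longest common prefix. Words such as \emph{before}, \emph{after} and \emph{last} refer to the lexicographic order, in which a string precedes its extensions. Every cone is an interval in this order.

A \emph{tree} is a finite prefix-closed set $V$ of strings. An \emph{embedding} of $V$ is a map $\varphi$ with $\varphi(vi)\in\cone(\varphi(v)i)$ whenever $vi\in V$. Embeddings preserve meets, and they preserve and reflect the order and the $i$-descendant relations. A \emph{subtree of depth $d$} is the image of $T_d$ under an embedding.

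\paragraph{Types.}
A set is \emph{closed} if it is closed under meets, and $\bar A$ is the smallest closed set containing $A$. An \emph{isomorphism} of closed sets is a bijection that preserves and reflects every $i$-descendant relation; it then also preserves the order. Two sets, or two tuples, have the same \emph{type} if an isomorphism of their closures maps one to the other. Embeddings preserve closures and types.

The following pigeonhole principle is standard; see~\cite{FHMST} for $b=2$.

\begin{lemma}\label{lem:php}
Every $k$-coloring of the vertices of $T_{kd}$ has a monochromatic subtree of depth $d$.
\end{lemma}

\begin{proof}
Let $r_a(v)$ be one more than the largest depth of a subtree of color $a$ in $\cone(v)$, or $0$ if there is none. Every $r_a$ is non-increasing along branches. If an internal vertex $v$ has color $a$, then $r_a(vi)<r_a(v)$ for some $i$. Following such children to a leaf shows that $\sum_a r_a\ge kd+1$ at the root. Hence some $r_a$ is at least $d+1$.
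\end{proof}

\paragraph{The Game $G(d,m,k)$.}
To \emph{process} a string $\sigma$, called a \emph{slot}, Builder either \emph{skips} or \emph{fills} it. If he fills it, then $\sigma$ becomes a vertex, Painter assigns a color in $[k]$ to every closed $m$-set of existing vertices that contains $\sigma$, and the slots $\sigma1,\dots,\sigma b$ are processed in turn. The game consists of processing the empty string. Builder wins if the resulting tree contains a type-monochromatic subtree of depth $d$, and $Q(d,m,k)$ is the least number of fills with which he can guarantee this.

The slot awaiting Builder's decision is the \emph{cursor}. Vertices are created in lexicographic order. If $v$ is a vertex, $i<b$, and the cursor is in $\cone(vi)$, then Builder can move the cursor to $v(i+1)$ by skipping slots.

\section{Stepping Down: Proof of Theorem~\ref{thm:C}}\label{sec:down}

Let $K=k^{b(m-1)}$. We call $G(d,m,k)$ the \emph{real} game and write $\chi$ for its coloring. We call $G(d,m-1,K)$ the \emph{virtual} game. Fix a winning strategy $\Sigma$ for the virtual Builder that fills at most $q$ slots, all of length less than $h$. One can always take $h=q$.

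\subsection{The Simulation}

An \emph{exit} of a closed set $B$ is a string $ui$, with $u\in B$ and $i\in[b]$, that comes after every vertex of $B$.

\begin{lemma}\label{lem:exit}
\begin{enumerate}
\item[(a)] If $ui$ is an exit of $B$ and $y\in\cone(ui)$, then $B\cup\{y\}$ is closed and $y$ is its last vertex.
\item[(b)] Let $A$ be closed, with $|A|\ge2$ and last vertex $y$. Then $B=A\setminus\{y\}$ is closed and contains an ancestor of $y$. If $u$ is the deepest one and $y\in\cone(ui)$, then $ui$ is an exit of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), no $w\in B$ lies in $\cone(ui)$, so $w\wedge y=w\wedge u\in B$. In (b), $y$ has no descendant in $B$. Hence $B$ is closed, and $w\wedge y\in B$ for every $w\in B$. No $w\in B$ lies in $\cone(ui)$, since $w\wedge y$ would then be deeper than $u$. As $B$ precedes $y$ and $\cone(ui)$ is an interval, $B$ precedes $ui$.
\end{proof}

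\paragraph{Questions.}
Identify the virtual colors with the arrays in $[k]^{[m-1]\times[b]}$. We consider only virtual plays that follow $\Sigma$ and in which a closed $(m-1)$-set $B$ is colored as follows. For each exit $\tau=ui$ of $B$, the \emph{question} $(B,\tau)$ receives an \emph{answer} in $[k]$. If $u$ is the $r$-th vertex of $B$, this answer is entry $(r,i)$ of the color. All other entries are $1$. The questions that follow a fill are asked one at a time, in a fixed order.

A virtual play is thus a sequence of skips, fills and answers, and it is determined by its answers. We say that the question $(B,\tau)$ \emph{concerns} $\tau$. It is asked before $\tau$ is processed, because $B$ precedes $\tau$.

\paragraph{Positions.}
A \emph{position} is an initial segment of a virtual play, together with an embedding $\varphi$ of its vertices into the real tree. It is \emph{at $\sigma$} if its next step is to skip or fill the slot $\sigma$. Its \emph{region} is then $\cone(\varphi(u)i)$ if $\sigma=ui$, and the set of all strings if $\sigma$ is empty.

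A real vertex $y$ \emph{fits} a position at $\sigma$ if it lies in the region and
\begin{equation}\label{eq:fit}
\chi(\varphi(B)\cup\{y\})=\text{the answer to }(B,\tau)
\end{equation}
for every question $(B,\tau)$ of the position for which $\tau$ is a prefix of $\sigma$, possibly $\sigma$ itself. The left side makes sense: if $\tau=vj$, then $\varphi(v)j$ is an exit of $\varphi(B)$, and its cone contains the region. By Lemma~\ref{lem:exit}(a), Builder knows which positions $y$ fits as soon as $y$ is created.

A position is \emph{faithful} if the image of each virtual vertex fits the position at which that vertex was filled.

\begin{lemma}\label{lem:transfer}
If some faithful position is a complete virtual play, then the real tree contains a type-monochromatic subtree of depth $d$.
\end{lemma}

\begin{proof}
Since $\Sigma$ wins, the virtual tree has a subtree $S$ of depth $d$ that is type-monochromatic for the virtual colors. Let $A\subseteq S$ be a closed $m$-set, and let $B,u,i$ be as in Lemma~\ref{lem:exit}(b). By faithfulness, $\chi(\varphi(A))$ is the answer to $(B,ui)$. This answer is determined by the type of $B$, the rank of $u$ in $B$, and $i$. All three are determined by the type of $A$. Hence $\varphi(S)$ is type-monochromatic for $\chi$.
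\end{proof}

\subsection{Plans}

\begin{definition}[Plans and solutions]
Let $\pi$ be a faithful position at $\sigma$. A \emph{plan} for $\pi$ is a finite rooted tree of faithful positions with root $\pi$, in which each child extends its parent by one step. Every internal node either has one child, or is followed by a question and has $k$ children, one for each answer. In the second case the question is \emph{open}.

For $1\le i\le b$, an \emph{$i$-plan} is a plan whose leaves are at $\sigma i$, and in which a question is open exactly when it concerns one of $\sigma i,\dots,\sigma b$ or a slot after $\cone(\sigma)$. Its first step fills $\sigma$, and the image of $\sigma$ is called its \emph{anchor}.

A \emph{$(b+1)$-plan}, or \emph{solution}, is a plan at whose leaves the processing of $\sigma$ has just ended, and in which a question is open exactly when it concerns a slot after $\cone(\sigma)$.
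\end{definition}

If $\Sigma$ skips $\sigma$, this single step is a solution. If $\Sigma$ fills $\sigma$ and $y$ fits $\pi$, we get a $1$-plan with anchor $y$ by mapping $\sigma$ to $y$ and leaving open the questions that this fill creates. A plan remains valid as the real game continues.

Let $W\ge2$ bound the number of leaves of every $i$-plan. A virtual play has at most $b(m-1)q^{m-1}$ questions, so we may take
\begin{equation}\label{eq:W}
W=K^{q^{m-1}}\quad\text{in general},\qquad W=K\quad\text{if }m=2 .
\end{equation}
For the second choice, note that the exits of a singleton $\{v\}$ are $v1,\dots,vb$. So when $m=2$, only the $b$ questions created by filling $\sigma$ can be open.

\begin{lemma}[Advance or offer]\label{lem:offer}
Let $P$ be an $i$-plan for $\pi$ with anchor $y$, where $i\le b$. Suppose that some leaves of $P$ are \emph{solved}, meaning that a solution is given for each of them. Then one of the following holds.
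\begin{enumerate}
\item[(a)] There is an $(i+1)$-plan for $\pi$ that maps $\sigma$ to $y$.
\item[(b)] There is a set $O$ of unsolved leaves, called an \emph{offer}, such that every real vertex in $\cone(yi)$ that fits $\pi$ also fits a member of $O$. This includes vertices created later, whatever colors Painter chooses.
\end{enumerate}
\end{lemma}

\begin{proof}
Two players walk down $P$. Chooser answers the questions that concern $\sigma i$, and Spoiler answers the other open questions. Chooser wins if they reach a solved leaf. This is a finite game of perfect information, so one player has a winning strategy.

Suppose that Chooser does. Prune $P$ by keeping only her answers to the questions concerning $\sigma i$, and attach the given solution to every remaining leaf. The open questions of these solutions are those that concern slots after $\cone(\sigma i)$. Such a slot is a child of an existing virtual vertex, so it is one of $\sigma(i+1),\dots,\sigma b$ or lies after $\cone(\sigma)$. The result is therefore an $(i+1)$-plan.

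Suppose that Spoiler has a winning strategy, and let $O$ be the set of leaves consistent with it. They are all unsolved. Let $z\in\cone(yi)$ be a real vertex that fits $\pi$. Against Spoiler's strategy, let Chooser answer each question $(B,\sigma i)$ by $\chi(\varphi(B)\cup\{z\})$, where $\varphi$ is the embedding at the current node. The leaf reached belongs to $O$, and its region is $\cone(yi)$. At this leaf, $z$ satisfies~\eqref{eq:fit} for the questions concerning $\sigma i$ by construction. The questions concerning prefixes of $\sigma$ were all asked in $\pi$, and $z$ satisfies~\eqref{eq:fit} for them because it fits $\pi$. So $z$ fits the leaf.
\end{proof}

\subsection{Running Many Simulations Together}

Define $t_h=1$, and $t_j=W^{(b+1)(j+2)}\,t_{j+1}$ for $0\le j<h$.

\begin{lemma}\label{lem:search}
Let $0\le j\le h$, and let $\rho$ be the real cursor. Let $\mathcal F$ be a set of at most $W^j$ faithful positions, each at a slot of length $j$ and each with a region containing $\rho$. With at most $t_j$ fills, and keeping the cursor inside $\cone(\rho)$, Builder can reach one of two outcomes:
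\begin{enumerate}
\item[(i)] he has a solution for some member of $\mathcal F$; or
\item[(ii)] he has just created a vertex that fits no member of $\mathcal F$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mathcal F$ is empty, Builder fills $\rho$ and reaches (ii). If $\Sigma$ skips at some member of $\mathcal F$, then (i) holds at once. These cases cover $j=h$. For the remaining case we use downward induction on $j$.

\paragraph{Invariants.}
Each $\pi\in\mathcal F$ has a \emph{stage} $s(\pi)\in\{0,\dots,b\}$, initially $0$. A member is \emph{active} if its stage is positive. An active member holds an $s(\pi)$-plan with an anchor $y_\pi$, along with solutions for some leaves of that plan. Put $Z_\pi=\cone(y_\pi s(\pi))$; this is the region of each of these leaves. Builder maintains two invariants.
\begin{enumerate}
\item[(I1)] The cursor lies in $Z_\pi$ for every active $\pi$.
\item[(I2)] If $1\le s(\pi)<s(\pi')$, then $y_\pi\in Z_{\pi'}$.
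\end{enumerate}

\paragraph{The Procedure.}
Builder repeats the following until he stops.

\emph{Case 1: Lemma~\ref{lem:offer}(a) applies to an active $\pi$.} Let $i=s(\pi)$. If $i=b$, then $\pi$ has a solution, and Builder stops with (i). Otherwise he \emph{promotes} $\pi$ to stage $i+1$, with its new plan. He resets every other member of stage at most $i$ to stage $0$, discarding its plan. He then moves the cursor to $y_\pi(i+1)$, which is possible by (I1).

Every other member $\pi'$ that remains active has stage greater than $i$. By (I2), $Z_{\pi'}$ contains $y_\pi$, and hence also the new cursor. No active member now has a smaller stage than $\pi$. Both invariants are therefore preserved.

\emph{Case 2: otherwise.} Every active member has an offer. The union of the offers, which may be empty, contains at most $W^{j+1}$ positions. They are at slots of length $j+1$, and their regions contain the cursor by (I1). Builder applies the induction hypothesis to this union. The call stays within the cone of the current cursor, so it preserves the invariants.

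If the call returns a solution, Builder marks the corresponding leaf as solved. Otherwise it has just created a vertex $z$ that fits no offered position. This vertex lies in $Z_\pi$ for every active $\pi$, so by Lemma~\ref{lem:offer}(b) it fits no active member. If it fits no member of stage $0$ either, Builder stops with (ii). If it fits such a member, he \emph{admits} that member to stage $1$, with the $1$-plan anchored at $z$. The cursor is now $z1$, so both invariants hold.

All anchors are created inside $\cone(\rho)$, so the cursor never leaves this cone.

\paragraph{The Number of Fills.}
Let $F=|\mathcal F|$, and let $n_i$ be the number of members of stage $i$. Every admission and every promotion increases $(n_b,\dots,n_1)$ lexicographically. These events therefore divide the procedure into at most $(F+1)^b$ phases.

Within a phase the plans are fixed. A call that returns a solution solves a previously unsolved leaf, so there are at most $FW$ such calls. Any other call ends the phase. The total number of calls is thus at most
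\[
(F+1)^b(FW+1)\le W^{(j+1)b}\,W^{j+2}\le W^{(b+1)(j+2)} .
\]
Slots are filled only during calls, and each call fills at most $t_{j+1}$ of them.
\end{proof}

\subsection{Completing the Proof}

Apply Lemma~\ref{lem:search} at the start of the real game, with $j=0$ and with $\mathcal F$ consisting of the initial position. Every real vertex fits this position, so the outcome is (i). No slot comes after the cone of the empty string, so the solution is a single complete faithful play. By Lemma~\ref{lem:transfer}, Builder wins by skipping all remaining slots. Hence
\begin{equation}\label{eq:step}
Q(d,m,k)\le t_0=W^{(b+1)h(h+3)/2}\le W^{3bh^2}.
\end{equation}
Taking $h=q$ and $W=K^{q^{m-1}}$ proves the first assertion of Theorem~\ref{thm:C}.

For the second, let $k_m=k$ and $k_{j-1}=k_j^{b(j-1)}$. Then $k_1=\kappa$, and $\kappa\ge\max\{b,2^m\}$. By Lemma~\ref{lem:php}, Builder wins $G(d,1,\kappa)$ by filling $T_{\kappa d}$. This strategy has $h=\kappa d+1$, and~\eqref{eq:W} allows $W=\kappa$ in the step to pairs. So~\eqref{eq:step} gives
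\[
Q(d,2,k_2)\le\kappa^{3b(\kappa d+1)^2}\le 2^{12\kappa^4d^2}=:q_2 .
\]
For $3\le j\le m$ put $q_j=2^{q_{j-1}^{m+2}}$. Since $3b\log_2\kappa\le q_2$, the first assertion gives, by induction,
\[
Q(d,j,k_j)\le\kappa^{3bq_{j-1}^{j+1}}\le q_j .
\]
The numbers $p_j=q_j^{2m+4}$ satisfy $p_j\le2^{p_{j-1}}$. Therefore
\[
Q(d,m,k)\le\twr_{m-1}(p_2)=\twr_m\bigl(24(m+2)\kappa^4d^2\bigr)\le\twr_m(\kappa^8d^2),
\]
where the last step uses $24(m+2)\le16^m\le\kappa^4$. \qed

\section{The Ramsey Numbers}\label{sec:numbers}

\subsection{Upper Bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:A}]
A tree with at most $n$ vertices is contained in $T_n$. Given a coloring of $T_n$ with $n=Q(d,m,k)$, let Painter follow it against Builder's winning strategy. This shows $R(d,m,k)\le Q(d,m,k)$, and Theorem~\ref{thm:C} applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:B}]
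Put $r=m+w-1$. We show that
\begin{equation}\label{eq:pad}
n(d,m,w,k)\le R\bigl(d+r,\ r,\ k^{2^r}\bigr).
\end{equation}
Let $A$ have size at most $m$ and width at most $w$. The prefixes of its members form a tree with at most $w$ leaves, in which at most $w-1$ vertices have more than one child. Adding these vertices to $A$ gives a closed set. Hence $|\bar A|\le r$.

Color each closed $r$-set by the list of the colors of its subsets, indexing a subset by the ranks of its members and using color $1$ for uncolored subsets. Let $S$ be a type-monochromatic subtree of depth $d+r$ for this coloring. Let $s_0,\dots,s_r$ be the first vertices of a branch of $S$, and let $S'$ be the part of $S$ rooted at $s_r$, which has depth $d$.

For a colored set $A\subseteq S'$, add to $\bar A$ the first $r-|\bar A|$ vertices among $s_0,\dots,s_{r-1}$. The result is a closed $r$-set in $S$. If $A$ and $A'$ have the same type, then the two resulting $r$-sets are isomorphic by a map that sends $A$ to $A'$. Their lists agree, so $A$ and $A'$ have the same color.
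\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:D}]
Color each set $A$ of at most $m+1$ vertices by a list. It has an entry for each tuple $(v_0,\dots,v_m)\in A^{m+1}$, indexed by ranks, and each choice of $m$ edge directions. The entry is the probability in the statement, rounded down to a multiple of $\gamma$. After padding the lists to a common length, there are at most $(2/\gamma)^{2^m(m+1)^{m+1}}$ colors. Apply~\eqref{eq:pad} with size and width $m+1$, and then the explicit upper bound in Theorem~\ref{thm:A}.
\end{proof}

\subsection{The Lower Bound with Two Colors}

For $m\ge2$, an \emph{$m$-rule on $N$} assigns a bit $f(x_1,\dots,x_m;t)$ to all integers $0\le x_1<\dots<x_m<N$ and all $t\in\{0,1\}^{m-1}$. A tuple of indices $i_1<\dots<i_m$ is \emph{admissible} if $i_m\equiv i_{m-1}\pmod2$. Its \emph{pattern} is $(i_1,\dots,i_{m-1})\bmod2$. A sequence $z_1<\dots<z_L$ is \emph{homogeneous} if, for each $t$, the bit $f(z_{i_1},\dots,z_{i_m};t)$ is the same for all admissible tuples with pattern $t$.

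\begin{lemma}\label{lem:up}
Let $m\ge2$ and $L\ge4$. If some $m$-rule on $N$ has no homogeneous sequence of length $L$, then some $(m+1)$-rule on $2^N$ has no homogeneous sequence of length $2(m+2)L$.
\end{lemma}

\begin{proof}
Let $f$ be the given rule. Write $\delta(x,y)\in\{0,\dots,N-1\}$ for the position of the most significant bit in which $x$ and $y$ differ. For $x<y<z$,
\[
\delta(x,y)\ne\delta(y,z)\qquad\text{and}\qquad\delta(x,z)=\max\{\delta(x,y),\delta(y,z)\}.
\]
Given $x_1<\dots<x_{m+1}$, put $e_r=\delta(x_r,x_{r+1})$ for $r\le m$. If $t\in\{0,1\}^m$ is alternating, let $g(x_1,\dots,x_{m+1};t)=1$ exactly when $\delta(x_1,x_2)>\delta(x_2,x_{m+1})$. For every other $t$, let
\[
g(x_1,\dots,x_{m+1};t)=
\begin{cases}
f(e_1,\dots,e_m;\ t_2,\dots,t_m)&\text{if }e_1<\dots<e_m,\\
f(N-1-e_1,\dots,N-1-e_m;\ t_1,\dots,t_{m-1})&\text{if }e_1>\dots>e_m,\\
0&\text{otherwise.}
\end{cases}
\]
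Suppose that $(z_i)$ is homogeneous for $g$ and has length $2(m+2)L$.

\paragraph{Step 1: Monotonicity.}
Let $j>i$ with $j-i$ odd, and let $l\ge j+m$ with $l\equiv j+m\pmod2$. The tuple $(i,j,j+1,\dots,j+m-2,l)$ is admissible and has an alternating pattern. So whether
\begin{equation}\label{eq:test}
\delta(z_i,z_j)>\delta(z_j,z_l)
\end{equation}
holds depends only on the parity of $i$. Call a parity \emph{high} if it does hold.

Let $s$ be the odd member of $\{m+1,m+2\}$, and let $M=L+2$. Then $sM+1\le2(m+2)L$. Put $u_r=z_{sr}$ for $1\le r\le M$. Since $s$ is odd, this subsequence is homogeneous. We claim that for $r<r'<r''$ with $r'-r$ odd,
\begin{equation}\label{eq:high}
\delta(u_r,u_{r'})>\delta(u_{r'},u_{r''})\quad\Longleftrightarrow\quad\text{the parity of $r$ is high.}
\end{equation}
To see this, use~\eqref{eq:test} with $i=sr$ and $j=sr'$. Choose $l$ of the required parity from $\{sr'',sr''+1\}$ in the high case, and from $\{sr''-1,sr''\}$ in the other. In both cases $l\ge j+m$, and the claim follows because $\delta(z_j,z_l)$ is non-decreasing in $l$.

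Write $\delta_r=\delta(u_r,u_{r+1})$. Suppose that exactly one parity is high, and let $p\in\{2,3\}$ have this parity. Applying~\eqref{eq:high} to $(p,p+1,p+3)$ gives $\delta_p>\delta_{p+2}$. Applying it to $(p-1,p+2,p+3)$ gives $\delta_p\le\delta_{p+2}$, a contradiction. So both parities are high or neither is. Applying~\eqref{eq:high} to consecutive indices now shows that $\delta_1,\dots,\delta_{M-1}$ is strictly monotone.

\paragraph{Step 2: A Homogeneous Sequence for $f$.}
Suppose that the $\delta_r$ increase, and put $w_r=\delta_{r-1}$ for $3\le r\le M$. Let $j_1<\dots<j_m$ be an admissible tuple in this range, with pattern $t$. Prepend the index $j_0\in\{1,2\}$ that has the parity of $j_1$. The new tuple is admissible, and its pattern $(t_1,t)$ is not alternating. Since $\delta(u_r,u_{r'})=\delta_{r'-1}$ for $r<r'$, we get
\[
f(w_{j_1},\dots,w_{j_m};t)=g\bigl(u_{j_0},\dots,u_{j_m};(t_1,t)\bigr),
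\]
and the right side depends only on $t$. Shifting indices by two preserves parities, so $w_3,\dots,w_M$ is a homogeneous sequence of length $L$ for $f$.

Suppose that the $\delta_r$ decrease, and put $w_r=N-1-\delta_r$ for $1\le r\le M-2$. To an admissible tuple $j_1<\dots<j_m$ with pattern $t$, append the index in $\{M-1,M\}$ that has the parity of $j_m$. The new tuple is admissible, and its pattern $(t,t_{m-1})$ is not alternating. Now $\delta(u_r,u_{r'})=\delta_r$ for $r<r'$, so the value of $g$ on the new tuple is $f(w_{j_1},\dots,w_{j_m};t)$. Again $f$ has a homogeneous sequence of length $L$. Both cases contradict the choice of $f$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:A} and~\ref{thm:B}]
For $\ell\ge3$, the pairs of a set of size $\lfloor2^{\ell/2}\rfloor$ can be two-colored with no monochromatic $\ell$-set~\cite{E}. Viewed as a $2$-rule that ignores the pattern, this coloring has no homogeneous sequence of length $2\ell$, since the terms of even index would be monochromatic. By Lemma~\ref{lem:up}, there is an $m$-rule $f$ on
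\[
N=\twr_{m-1}\bigl(\lfloor2^{\ell/2}\rfloor\bigr)
\]
with no homogeneous sequence of length $a_m\ell$, where $a_m$ depends only on $m$. Take $\ell=\lfloor d/a_m\rfloor$.

Consider a chain $v_1,\dots,v_m$ in $T_{N-1}$ in which $v_{r+1}$ is an $i_r$-descendant of $v_r$. Give it the color
\[
f\bigl(|v_1|,\dots,|v_m|;\ (i_1,\dots,i_{m-1})\bmod2\bigr),
\]
and give all other sets color $0$. Suppose that a subtree of depth $d$ is type-monochromatic, and follow its branch with turns $1,2,1,2,\dots$. The turn at the $j$-th vertex is congruent to $j$ modulo $2$. So chains on this branch with the same pattern have the same type, and hence the same color. The levels of the branch therefore form a homogeneous sequence of length $d+1>a_m\ell$, a contradiction.

Thus $R(d,m,k)$ and $n(d,m,w,k)$ are both at least $N$, which is at least $\twr_m(cd)$ for large $d$.
\end{proof}

\end{document}
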